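# Multivariate Microaggregation within a Factor 2.71 of Optimal for Every Group Size in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Microaggregation partitions numerical records into groups of at least $k$ and publishes the group centroids. Domingo-Ferrer and Mateo-Sanz proved that optimal univariate groups are intervals, which makes the univariate problem tractable. With two or more variables the problem is NP-hard, and the published approximation guarantee for general $k$ is $O(k^3)$. In this paper, near-optimal solutions are characterized for any fixed number of variables. Up to a factor $1+\varepsilon$, they arise from efficiently computable partitions into slightly undersized groups, through local regroupings and a minimum-cost flow. This yields a deterministic algorithm whose information loss is at most 2.71 times the optimum. The value $k$ is part of the input, every output group has at least $k$ records, and the running time is polynomial in each fixed dimension.

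**Index Terms**—Statistical disclosure control, microaggregation, approximation algorithms, facility location, local search.

## 1 INTRODUCTION

Before numerical microdata are released, each record can be hidden in a group of at least $k$ similar records and replaced by the group average. The data protector wants the grouping that distorts the data least.

The main theorem of Domingo-Ferrer and Mateo-Sanz [7] states that, for one variable, optimal groups are connected, that is, consecutive in the ranked data. This reduction of the search space leads to exact polynomial algorithms [11], and even to linear time on sorted data [16]. For several variables, [7] shows only that groups of $2k$ or more records are unnecessary. Later work on that case falls into three categories:

- **Hardness.** The problem is NP-hard with two variables, for $k=3$ [14] and for every $k\ge4$ [18].
- **Approximation.** The published ratios are $O(k^3)$ in general [9] and 2 for $k=2$ [8]. The scheme of [6] takes time exponential in the number of groups.
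- **Related problems.** Constant ratios are known for unsquared distances [17], [1], the constant in [1] being 82.6. For squared distances, [3] obtains a constant ratio by letting groups fall short of $k$ by a constant factor.

We reduce the multivariate search space at an arbitrarily small loss (Theorem 1) and deduce a polynomial-time 2.71-approximation for all $k$ (Theorem 2). Both results require a fixed number of variables. The degree of the polynomial is very large, so the contribution is theoretical.

Section 2 fixes notation. Section 3 characterizes near-optimal solutions, and Section 4 gives the algorithm. Section 5 concludes. The proofs are in Appendix A, except for an auxiliary dynamic program, which is treated in Appendix B.

## 2 MICROAGGREGATION CONCEPTS

A data set consists of $n\ge k\ge2$ records in $\mathbb Q^p$. For real $t>0$, a *$t$-partition* is a partition into groups of at least $t$ records. Its information loss SSE is the sum of the squared distances from the records to their group centroids. Let $\mathrm{OPT}(t)$ be the least SSE of a $t$-partition, and let $\mathrm{OPT}=\mathrm{OPT}(k)$.

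An *assignment* sends each record to a center. Its *cost*, the sum of the squared distances, is at least the SSE of the partition it induces. Changes of center are estimated with

$$(a+b)^2\le(1+\varepsilon)a^2+2b^2/\varepsilon. \tag{1}$$

Throughout, $p$ and a rational $\varepsilon\in(0,1/10]$ are fixed. Constants in $O(\cdot)$ depend only on $p$, and $a^+=\max(a,0)$.

**Definition 1.** A data set is *normalized* if its records are distinct integer points of a cube $[0,U]^p$ and $\mathrm{OPT}\ge pn/\varepsilon$. For such data, "polynomial" means polynomial in $n$ and $U$.

**Lemma 1.** *A polynomial $\alpha$-approximation for normalized data gives a polynomial-time $(1+O(\varepsilon))\alpha$-approximation for all data.*

Data are assumed normalized from now on, except in Algorithm 3 and Theorem 2.

## 3 NEAR-OPTIMAL MULTIVARIATE MICROAGGREGATION

We first compute slightly undersized groups and then repair them. This outline is due to Svitkina [17], as is the view of the repair as a facility location problem in which dissolving a group supplies records (see also [1]). Those reductions concern unsquared distances and lose large constant factors. The one below concerns squared distances and loses $1+O(\varepsilon)$.

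### 3.1 Base Partitions

**Lemma 2.** *Fix $\kappa\in(0,1/2]$. Given an integer $1\le t\le n$, a $(1-\kappa)t$-partition with SSE at most $(1+\varepsilon)(\mathrm{OPT}(t)+pn)$ can be computed in polynomial time.*

Given a rational $\kappa\in(0,1/2]$, set

$$q=\lceil4/\varepsilon^2\rceil,\qquad h_1=\frac{100}{\kappa\varepsilon^3},\qquad h_{j+1}=\frac{h_j^2}{\varepsilon^6},\qquad H=\frac{h_{q+1}}{\varepsilon}.$$

Constants in $O^*(\cdot)$ may depend on $p$, $\varepsilon$ and $\kappa$. Next choose $\mu>0$ small enough in terms of these three. Finally, choose $0<\kappa'\le\mu$ as provided by Lemma 3 below.

**Definition 2.** A *base partition* is a $(1-\kappa')k$-partition $B=\{B_i\}$ with distinct centroids $c_i$, called *base centers*. It is *stable* if

$$\mathrm{SSE}(B)\le\mathrm{OPT}((1-\kappa)k)+4\varepsilon\,\mathrm{OPT}.$$

The group $B_i$ and its center are *small* if $|B_i|<(1+\varepsilon)k$, and *large* otherwise.

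If $B$ is already a $k$-partition, it needs no repair, and we give it only the empty plan, of value $\mathrm{SSE}(B)$. Otherwise $k\ge1/\kappa'$ and $B$ has at least two groups.

Let $D(z)$ be the distance from $z$ to its second nearest base center, and let $D_i=D(c_i)$. The function $D$ is 1-Lipschitz. The open balls of radius $D_i/2$ about the $c_i$ are disjoint. By comparing volumes we obtain the *packing bound*: a ball of radius $as$ contains $O((1+a)^p)$ base centers with $D_i\ge s$.

### 3.2 Repair Plans

Records are passed between base centers by two kinds of *arcs* $c_i\to c_j$, where $i\ne j$:

- A *transfer* of a record $x\in B_i$ has price $(|x-c_j|^2-|x-c_i|^2)^+$. Each record can be transferred at most once.
- A *relay* has price $|c_i-c_j|^2$ and can be used any number of times.

Spare records are provided by two kinds of *sources*:

- A *simple source* at $c_i$ has price $9kD_i^2$ if $B_i$ is small, and price 0 otherwise.
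- A *regrouping* involves a set $X$ of base centers of diameter at most $HD_X$, where $D_X=\min_{c_i\in X}D_i$. It assigns the records of their groups to $r\le|X|$ centers, each of which receives at least $(1-\kappa')k$ records. There must be at least $(r+\varepsilon)k$ records in total. Each of the $r$ centers is a base center or an integer point of $[0,U]^p$, and lies within $HD_X$ of all of $X$. The source is located at a fixed member of $X$, and its price is
$$\Big(\text{cost of the assignment}-\sum_{c_i\in X}\mathrm{SSE}(B_i)\Big)^++\varepsilon^2kD_X^2.$$

By the packing bound, $|X|=O^*(1)$. For each $X$ we keep only a cheapest regrouping. It is found in polynomial time by enumerating the centers and solving transportation problems.

**Definition 3.** A *plan* is a collection of arcs and sources such that
$$|B_i|+\text{indegree}(c_i)-\text{outdegree}(c_i)\ge k$$
at every base center where no chosen source is located. Its *value* is $\mathrm{SSE}(B)$ plus all its prices. The *length* of a collection of arcs is the sum of $|c_i-c_j|^2$ over them.

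A plan treats sources and relays as inexhaustible, although real groups are not. The next lemma removes this discrepancy.

**Lemma 3.** *For every $\mu>0$ there is $\kappa'>0$ with the following property. A plan whose arcs have length $\Lambda$ can be changed in polynomial time into a plan with at most $\mu k$ arcs at each base center. The change deletes arcs and adds relays and simple sources of total price at most $\mu\Lambda$.*

**Lemma 4.** *A plan of value $V$ can be turned in polynomial time into a $k$-partition with SSE at most $(1+O(\varepsilon))V$.*

**Lemma 5.** *A stable base partition has a plan of value at most $(1+O(\varepsilon))\mathrm{OPT}$.*

These lemmas give a multivariate counterpart of the search space reduction in [7].

**Theorem 1.** *Fix $p$ and $\varepsilon$. For normalized data and any $k$, one can compute in polynomial time $O(1/\varepsilon)$ base partitions, each with its own $\kappa$, such that:*

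1. *every plan of value $V$ for one of them yields in polynomial time a $k$-partition with SSE at most $(1+O(\varepsilon))V$;*
2. *one of them has a plan of value at most $(1+O(\varepsilon))\mathrm{OPT}$.*

## 4 AN APPROXIMATION METHOD

### 4.1 Description of the Method

Let $f(S)$ be the price of a set $S$ of sources. Once $S$ is chosen, the best arcs are given by a minimum-cost flow in the following network:

- Each record supplies one unit, and each base center demands $k$.
- A record $x\in B_i$ can be sent to any $c_j$ at cost $\max(|x-c_i|^2,|x-c_j|^2)$.
- Relays join the base centers.
- An extra node $o$ balances total supply and demand. It has a free arc to the location of each source in $S$ and a free *disposal* arc from each base center.

Let $C(S)$ be the minimum cost, which is finite if $S\neq\emptyset$. The best plan with sources $S$ has value $f(S)+C(S)$. Let $N$ be the number of available sources.

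**Algorithm 1 ($\mathrm{Greedy}_w(S)$):** While adding a source decreases $wf+C$, add, among such sources $g$, one maximizing $(C(S)-C(S+g))/f(g)$.

**Algorithm 2:**

1. Put $w=5/2$. Let $S$ be the result of $\mathrm{Greedy}_w$ started from one simple source.
2. Try every way of removing one source from $S$, adding at most one source and, if $C$ is then finite, running $\mathrm{Greedy}_w$. If an attempt decreases $wf+C$ by more than $1/N$, accept it and repeat this step.
3. Return $\mathrm{Greedy}_1(S)$ with its best arcs.

**Algorithm 3:** Normalize the data and compute the base partitions of Theorem 1. Run Algorithm 2 on each one that needs repair. Convert the plans into $k$-partitions and return the best.

Greedy augmentation with scaled prices follows [5]. Moves that close one facility and open several appear in [15]. The analysis adapts the facility location arguments of [4], [10] by means of flow decomposition, as in [12].

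### 4.2 Complexity and Performance of the Method

**Lemma 6.** *Suppose $C(S)<\infty$, and let $S'=\mathrm{Greedy}_w(S)$. For every set $A$ of sources and every $t\in(0,1]$,*
$$wf(S')+C(S')\le wf(S)+wf(A)\ln(1/t)+tC(S)+(1-t)C(S\cup A).$$

**Proposition 1.** *Algorithm 2 runs in polynomial time. Its plan has value at most $(1.1+\ln5)V^*+1$, where $V^*$ is the least value of a plan.*

**Theorem 2.** *For every fixed $p$ there is a deterministic polynomial-time algorithm that, given $n$ records in $\mathbb Q^p$ and any $2\le k\le n$, returns a $k$-partition with SSE at most $2.71\cdot\mathrm{OPT}$.*

## 5 CONCLUSIONS AND FUTURE RESEARCH

In fixed dimension, microaggregation reduces at an arbitrarily small loss to choosing sources in a flow network, and this choice can be approximated within 2.71. Any better ratio for that choice carries over through Theorem 1. We do not claim that 2.71 is best possible. Obtaining a comparable ratio when $p$ is part of the input, and obtaining a practical running time, are topics for future research.

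## APPENDIX A

**Proof (Lemma 1).** Let $\Delta$ be the largest $\ell_\infty$ distance within a group of an optimal partition. We try all $O(n^2)$ candidates for it. If $\Delta=0$, grouping equal records is optimal. Otherwise $\mathrm{OPT}\ge\Delta^2/2$.

Link records at $\ell_\infty$ distance at most $\Delta$. The resulting components are unions of optimal groups, have $\ell_\infty$ diameter at most $n\Delta$, and are solved separately.

Move the records to distinct points of a grid of spacing $\varepsilon\Delta/(2pn^2)$, each by at most $\varepsilon\Delta/(2n)$. For a fixed partition, $\sqrt{\mathrm{SSE}}$ is the norm of an orthogonal projection of the data. It therefore changes by at most $\varepsilon\sqrt{\mathrm{OPT}}$.

Translate each component and rescale the spacing to $s=\lceil2\sqrt{p/\varepsilon}\rceil$. A group of $m\ge2$ records now has SSE at least $(m-1)s^2/2\ge pm/\varepsilon$. So each component is normalized, with $U$ polynomial in the original $n$. ∎

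**Proof (Lemma 3).** Put $m=\lfloor\mu k/9\rfloor$. Since $k\ge1/\kappa'$, we may assume $m\ge\mu k/18$. Let $d$ be the shortest-path metric of the relays, and let $J\ge4$ be an integer to be chosen.

Delete directed cycles. Split the remaining arcs into paths from centers with excess outdegree to centers with excess indegree. Discard superfluous paths, so that at most $(k-|B_i|)^+\le\kappa'k$ end at each $c_i$.

To *cut* a path at a center $u$ means to delete its part before $u$ and place a *request* at $u$. The plan becomes valid again once every request is served by relays from a source.

*Claim.* Suppose that $m$ of the paths have suffixes of total length at most $m\tau$, all starting within distance $\sqrt\tau$ of one point. Then these paths can be cut on those suffixes and served from new simple sources at total price $O(m\tau/J)$.

To prove this, scale so that $\tau=1$. Take $1=\theta_1>\theta_2>\dots>\theta_{J+1}$, decreasing sufficiently fast in terms of $p,\mu,J$. Call a suffix *good* if it has length at most $J$ and visits a center with $D\le\theta_{J+1}$.

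An arc leaving a center with $D>\theta$ spans a distance greater than $\theta$. Hence a suffix of length at most $J$ travels a Euclidean distance of at most $J/\theta$ up to its first center with $D\le\theta$, or up to its end if there is none. By the packing bound, the suffixes of length at most $J$ that are not good end at boundedly many centers. For small $\kappa'$ there are at most $m/J$ of them. So all but $2m/J$ suffixes are good.

On a good suffix, let $u_j$ be the first center with $D\le\theta_j$. For some $j\le J$, the portions from $u_j$ to $u_{j+1}$ have total length at most $m/J$. Cut the good suffixes at $u_j$. These points lie in a ball of radius $1+J/\theta_j$, which we divide into cells of diameter $1/J$.

In each occupied cell, choose the suffix whose portion is shortest and open a simple source at its $u_{j+1}$. The number of cells does not depend on $\theta_{j+1}$, and each source costs at most $9k\theta_{j+1}^2$. So the sources cost at most $m/J$ in total. Each request is served at a price of at most $1/J^2$ plus the length of its own portion.

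Some good suffix has length at most 2, so its start is within $d$-distance 3 of a source. Cut the suffixes that are not good at their starts, and serve each at price at most $3+4$. This proves the claim.

*Cutting.* Process the centers in reverse topological order. At $v$, sort the uncut paths leaving $v$ by decreasing length of their suffix from $v$. Form consecutive blocks of $m$ paths, leaving fewer than $m$ uncut.

- For the first block, apply the claim to the suffixes from $v$, with $\tau$ their average length.
- For each later block, apply it to the suffixes from the center following $v$, with $\tau$ the average length from $v$ in the preceding block.

Each path enters at most one block, so the total price is $\Psi=O(\Lambda/J)$. At most $2m$ of the remaining suffixes leave any center, and at most $3m$ contain it. In particular, each center has at most $3m$ requests.

*Thinning the new relays.* We may serve the requests along a shortest-path forest rooted at the new sources. Process this forest from the leaves. On reaching $v$, each child $u$ has a pending demand $a_u<m$.

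While the unserved children have total demand at least $m$, take some of them with total demand in $[m,2m)$. Open a simple source at the one, $z$, nearest to $v$, and serve the others by direct relays from $z$. Since $D(z)\le|z-v|$, this costs at most $(4+9k/m)\sum a_u|u-v|^2$.

Serve the remaining children by relays from $v$. Including its own requests, $v$ now needs fewer than $4m$ units. A root has a source for them. Otherwise, if $v$ needs at least $m$, open a simple source at $v$. Its price is at most $9k/m$ times the original cost of the flow on the edge above $v$. If $v$ needs fewer than $m$, leave the demand pending.

Each center receives at most $4m$ new arcs, and so has at most $9m\le\mu k$ in all. The added price is $O(\Psi/\mu)$, which is at most $\mu\Lambda$ for large $J$. ∎

**Proof (Lemma 4).** A transfer of $x\in B_i$ has length at most $4|x-c_i|^2$ plus twice its price, so $\Lambda\le4V$. Apply Lemma 3. Since $\mu\le\varepsilon$, the simple sources at large centers are now unnecessary, and we drop them.

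*Relays.* Replace each relay $c_i\to c_j$ by a transfer of the untransferred record $x\in B_i$ nearest to $c_i$. At least $k/2$ records are always available, so $|x-c_i|^2\le2\,\mathrm{SSE}(B_i)/k$. The new price is at most $(1+\varepsilon)|c_i-c_j|^2+|x-c_i|^2/\varepsilon$. At most $\mu k$ relays leave $c_i$, so the value remains at most $(1+O(\varepsilon))V$.

*Sources.* For a source $\sigma$, write $X_\sigma$ for its set and $D_\sigma=D_{X_\sigma}$, where $X_\sigma=\{c_i\}$ for a simple source at $c_i$. Its price is at least $\varepsilon^2kD_\sigma^2$. Two sources *conflict* if their locations are within $3H^2\min(D_\sigma,D_{\sigma'})$. Select a maximal conflict-free subfamily of the plan's sources. We need three facts.

1. The selected sets $X_\sigma$ are disjoint. Indeed, if two sets meet, their scales differ by a factor of at most $1+H$, and their locations are within $H(D_\sigma+D_{\sigma'})$. The sources therefore conflict.
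2. The sources conflicting with $\sigma$ occupy $O^*(1)$ locations. Indeed, if $\sigma'$ conflicts with $\sigma$ from a different location, then $D_\sigma\le3H^2D_{\sigma'}$, and the packing bound applies.
3. Call a center *surviving* if it is a center of a selected regrouping, or a base center outside all selected sets. Then a selected simple source at $c_i$ has a surviving center within $2D_i$.

Fact 3 follows by induction on $D_i$. Let $c_j$ be the nearest other base center. If it does not survive, it lies in some selected $X_\sigma$, where $D_\sigma\le D_i$. The absence of a conflict gives $D_\sigma<D_i/(2H^2)$. There is a surviving center within $HD_\sigma$ of $c_j$, by definition for a regrouping and by induction for a simple source.

Carry out the selected regroupings. For each selected simple source, send all of $B_i$ to a surviving center within $2D_i$. As $c_i$ is the centroid, this adds at most $4|B_i|D_i^2\le9kD_i^2$ to the cost. These records are not counted toward the size of their host.

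Now carry out the transfers. For a transferred record whose base center lies in a selected $X_\sigma$, the price was computed from a center within $HD_\sigma$ of its current one. A record sent to a member of $X_\sigma$ is redirected to a surviving center within $HD_\sigma$. These discrepancies concern $O^*(\mu)k$ records for each $\sigma$.

A surviving center can now have fewer than $k$ records only in two cases. Either it belongs to a selected regrouping $\sigma$, or it is the location of an unselected source, which conflicts with a selected $\sigma$. Charge its shortage to that $\sigma$.

Each $\sigma$ is charged $O^*(\mu)k$ records and has at least $\varepsilon k/2$ to spare. For a regrouping these are the records in excess of $k$ in its groups, and for a simple source they are the untransferred records of $B_i$. Fill the shortages with spare records, changing each of their centers by $O^*(D_\sigma)$.

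Each record is involved in $O(1)$ of these discrepancies and changes. By (1), together they cost
$$O(\varepsilon)V+O^*(\mu)\sum_\sigma kD_\sigma^2=O(\varepsilon)V.\qquad∎$$

**Proof (Lemma 5).**

*Step 1: Matching groups.* Take an optimal $k$-partition whose groups have fewer than $2k$ records. One exists because splitting a group does not increase SSE.

Match its group $\Gamma$ with a small $B_i$ if $|\Gamma\setminus B_i|<\varepsilon k$. Then $|B_i\setminus\Gamma|<2\varepsilon k$, and the matching is one-to-one. Let $z$ be the centroid of $I=\Gamma\cap B_i$. The deviations from $c_i$ sum to zero over $B_i$, so the Cauchy–Schwarz inequality gives
$$|I|^2|z-c_i|^2\le2\varepsilon k\,\mathrm{SSE}(B_i),$$
and likewise for $\Gamma$. Assigning $\Gamma$ to $c_i$ thus exceeds $\mathrm{SSE}(\Gamma)$ by at most $O(\varepsilon)(\mathrm{SSE}(\Gamma)+\mathrm{SSE}(B_i))$.

Assign each matched group in this way. Give each unmatched $\Gamma$ a *new* center at an integer point nearest to its centroid. Call the unmatched base centers *old*. The resulting assignment $G$ has cost at most $(1+O(\varepsilon))\mathrm{OPT}$. For $x\in B_i$, put
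$$\delta_x=|x-G(x)|^2-|x-c_i|^2,\qquad \omega_x=|x-G(x)|^2+|x-c_i|^2.$$
Extend $\delta$ and $\omega$ additively to sets of records. The total of $\omega$ is $O(\mathrm{OPT})$.

Every record whose center changes is an arc $c_i\to G(x)$, of length at most $2\omega_x$. Decompose these arcs into cycles and paths, the paths running from centers with excess outdegree to centers with excess indegree. If any subfamily of these paths and cycles is applied to $B$, each matched center has a size between its sizes in $B$ and in $G$.

*Step 2: Features.* A *feature* is a small old center, or a new center whose nearest base center is small (ties are broken in a fixed way). A feature $z$ has *weight* $kD(z)^2$. We show that

$$\text{the total weight of the features is }O(\mathrm{OPT}/\varepsilon). \tag{2}$$

The group $\Gamma$ of a new feature $z$ has at least $\varepsilon k$ records outside the group of the nearest base center. Each has $\omega\ge D(z)^2/2$, so $kD(z)^2\le2\omega(\Gamma)/\varepsilon$.

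For an old feature $c_i$, every $\Gamma$ has at least $\varepsilon k$ records $y$ outside $B_i$. For $x\in B_i\cap\Gamma$, each such $y$ satisfies $D_i^2\le4\omega_x+4\omega_y$. Hence $D_i^2\le4\omega_x+4\omega(\Gamma)/(\varepsilon k)$. Summing over $x$ proves (2).

*Step 3: Clusters.* Let $\mathcal B_z$ be the ball of radius $3h_{q+1}D(z)$ about a feature $z$, and let $W_z$ be the weight of the features in it. Call $z$ *cheap* if a simple source in $\mathcal B_z$ has price at most $9\varepsilon^2W_z$.

Among the balls of cheap features, choose disjoint ones greedily by increasing radius, and open such a source in each. By (2), this costs $O(\varepsilon)\mathrm{OPT}$. Every cheap $z$ then has a source within $O^*(D(z))$.

Suppose $z$ is not cheap, and write $D=D(z)$. Every base center in $\mathcal B_z$ is small and satisfies $kD_i^2>\varepsilon^2W_z$. In particular, $D_i>\varepsilon D$.

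A point $y$ within $h_{q+1}D$ of $z$ has its nearest base center $c_i$ in $\mathcal B_z$, and $D_i\le2D(y)$. So every feature within that distance weighs more than $\varepsilon^2W_z/4$, and there are fewer than $q$ of them. Hence, for some $j\le q$, no feature lies at a distance in $(h_jD,h_{j+1}D]$ from $z$.

The *cluster* of $z$ consists of the features within $h_jD$ of $z$. Its *territory* is the ball of radius $h_{j+1}D/3$ about $z$. Every center in the territory is matched or belongs to the cluster.

Go through the features that are not cheap by decreasing radius of territory. Retain the cluster of $z$ unless $z$ lies in a cluster already retained. The empty annuli make the retained territories disjoint. From now on, "cluster" means a retained cluster. Every feature is cheap or lies in a cluster.

*Step 4: Sources for shrinking clusters.* Call a cluster $K$ *shrinking* if it has more old than new centers. Use $z,D,j$ as above, and consider the paths with an end in $K$.

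If their total $\omega$ exceeds $kD^2/\varepsilon^2$, open a simple source at the base center nearest to $z$. Its price is at most $36kD^2$. Each path has two ends, so these sources cost $O(\varepsilon^2)\mathrm{OPT}$ in total.

Otherwise we construct a regrouping. Let $2h_j\le\ell\le h_{j+1}/3$, and suppose one of the paths visits a center farther than $\ell D$ from $z$. Follow it from its end in $K$ to the first such center. These arcs span a total distance of at least $\ell D/2$. Each spans at least $\varepsilon D$, except possibly one that ends at a new center. Their length is thus at least $\varepsilon D(\ell D/2-\varepsilon D)$, so the path has $\omega\ge\varepsilon\ell D^2/8$. Consequently, there are at most $8k/(\varepsilon^3\ell)$ such paths.

In particular, at most $k/4$ of the paths leave the ball of radius $2h_jD$ about $z$, and at most $m_K=24k/(\varepsilon^3h_{j+1})$ leave the territory. By the choice of the $h_j$,

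$$m_K\le\kappa k/4,\qquad m_Kh_j^2/\varepsilon=24\varepsilon^2k. \tag{3}$$

Let $Y_K$ be the set of records on those paths with an end in $K$ that stay in the territory. Let $X$ be the set of base centers in the territory. Then $\varepsilon D<D_X\le2D$, so the territory has diameter at most $HD_X$. Starting from $B$, move the records of $Y_K$ to their centers in $G$.

The matched centers keep at least $(1-\kappa')k$ records each. The old centers of $K$ keep at most $m_K$ records in total. Its new centers lack at most $m_K$ records in total to reach size $k$.

Suppose the ball of radius $2h_jD$ contains $a$ base centers. Since $\kappa'|X|\le1/4$, the centers in this ball now hold at least $(a-1/2)k$ records. At most $a-1$ of them are not old. We can therefore empty the old centers and bring the new ones up to $k$ by moving at most $2m_K$ records within this ball, taking from the other centers only records in excess of $k$.

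The result uses at most $|X|-1$ centers for at least $(|X|-1/4)k$ records, so it is a regrouping. Open it, or the cheapest regrouping of $X$. By (1) and (3), its price is at most
$$\delta(Y_K)^++\varepsilon\sum_{c_i\in X}\omega(B_i)+O(\varepsilon^2)kD^2.$$

Call $K$ *positive* if it was regrouped and $\delta(Y_K)>0$. Let $Y$ be the union of $Y_K$ over the positive clusters. By (2), all sources opened so far cost at most $\delta(Y)+O(\varepsilon)\mathrm{OPT}$.

*Step 5: Arcs.* Open the free sources at all large centers, and choose arcs as follows.

- Each record that $G$ moves to a matched center is transferred there.
- In each nonshrinking cluster that has old centers, pick one of them, $r$. Each record that $G$ sends to a new center of this cluster is transferred to $r$, or stays if $r$ is its base center. Add $k$ relays from $r$ to each other old center of the cluster.
- Every remaining small old center is cheap or lies in a shrinking cluster. Add $k$ relays to it from the source provided in Step 3 or 4, unless that source is located there.

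This is a plan, and its length is $O^*(\mathrm{OPT})$ by (2). Apply Lemma 3, which adds $O^*(\mu)\mathrm{OPT}$ to the value. At most $\mu k$ of the relays above remain at each old center, so they too cost $O^*(\mu)\mathrm{OPT}$.

Let $Z_0$ be the set of records still transferred. A transfer to a matched center has price $\delta_x^+$. By (1), a transfer to $r$ has price at most $\delta_x^++\varepsilon\omega_x+O^*(D^2)$, and each cluster has at most $\mu k$ of these. Also, $Z_0\cap Y_K$ has $O^*(\mu)k$ records, each with $\delta_x\le\varepsilon\omega_x+O^*(D^2)$.

Put $Z=\{x\in Z_0\setminus Y:\delta_x>0\}$. For small $\mu$, the value of the plan is at most

$$\mathrm{SSE}(B)+\delta(Y)+\delta(Z)+O(\varepsilon)\mathrm{OPT}. \tag{4}$$

*Step 6: Using stability.* Start from $G$ and return the records of $Y\cup Z$ to their base centers. The cost becomes $\mathrm{cost}(G)-\delta(Y)-\delta(Z)$.

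Returning $Z$ removes at most $\mu k$ records from any center. By (3) and the last sentence of Step 1, every center has at least $(1-\kappa)k$ records, with two kinds of exceptions.

- The new centers of a positive cluster $K$ hold at most $m_K$ records in total. Move these to an old center of $K$. By (1)–(3), this costs $O(\varepsilon)\mathrm{OPT}$ over all clusters.
- An old center $c_i$ outside the positive clusters holds at most $\mu k$ records. At least $k/2$ other records $y\in B_i$ are now in groups of sufficient size. Choose the one minimizing $|y-c_i|^2$ plus its current cost, and move the records at $c_i$ to its center. By (1), this costs $O(\varepsilon+\mu/\varepsilon)\mathrm{OPT}$ in total.

We obtain a $(1-\kappa)k$-partition. Stability now gives
$$\mathrm{SSE}(B)\le\mathrm{cost}(G)-\delta(Y)-\delta(Z)+O(\varepsilon)\mathrm{OPT}.$$
Substituting this into (4) proves the lemma. ∎

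**Proof (Theorem 1).** Put $\kappa_0=1/2$, and let $\kappa_{t+1}$ be half the value of $\kappa'$ belonging to $\kappa=\kappa_t$. For each $0\le t<\lceil1/\varepsilon\rceil$, apply Lemma 2 with group size $\lceil(1-\kappa_{t+1})k\rceil$ and slack $\kappa_{t+1}$. Merge groups with equal centroids, which leaves SSE unchanged. This gives a base partition for $\kappa_t$.

The numbers $\mathrm{OPT}((1-\kappa_t)k)$ are nondecreasing in $t$ and lie in $[0,\mathrm{OPT}]$. For some $t$ in our range, the increase from $t$ to $t+1$ is th]erefore at most $\varepsilon\,\mathrm{OPT}$. Since $pn\le\varepsilon\,\mathrm{OPT}$, the corresponding base partition is stable. Apply Lemmas 4 and 5. ∎

**Proof (Lemma 6).** The difference of two integral flows decomposes into simple cycles, each changing every arc in the direction of that difference. Any subfamily of these cycles can be applied to the first flow.

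Take optimal flows for $S$ and $S\cup A$. Each cycle uses at most one new source, and those using none have nonnegative cost. Hence
$$\sum_{g\in A}\big(C(S)-C(S+g)\big)\ge C(S)-C(S\cup A).$$
The same holds for every set reached during the run.

Put $\phi=wf(A)$, and let $y$ be the current value of $C$ minus $C(S\cup A)$. By this inequality, a step decreasing $y$ by $\Delta$ adds at most $\Delta\phi/y$ to $wf$ when $y>\phi$. It always adds at most $\Delta$, and the run ends with $y\le\phi$.

Define the concave function $u$ by $u(y)=y$ for $y\le\phi$ and $u(y)=\phi+\phi\ln(y/\phi)$ otherwise, taking the limit if $\phi=0$. Then $wf+u(y)$ never increases. The tangent bound $u(y)\le\phi\ln(1/t)+ty$ completes the proof. ∎

**Proof (Proposition 1).** The initial objective is polynomially bounded, so Step 2 is repeated polynomially often.

Let $S$ be its result and $S^*$ an optimal set of sources, regarded as disjoint copies. Write $F,C$ and $F^*,C^*$ for their prices and flow costs. Decompose the flow of $S^*$ minus that of $S$ into simple unit cycles as above.

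For a cycle, let $\lambda$ and $b$ be the costs of its forward and backward arcs, and put
$$\gamma=b-\lambda,\qquad e=2\lambda+2\sqrt{\lambda b}.$$
Then $\sum\lambda\le C^*$ and $\sum\gamma=C-C^*$.

A cycle is *from* $g\in S^*$ if it uses the arc of $g$, and *to* $s\in S$ if it cancels flow on the arc of $s$. A cycle from no source has $\gamma\le0$. Since adding $g$ does not improve $S$,

$$\sum_{\text{cycles from }g}\gamma^+\le wf(g). \tag{5}$$

Let $d$ be the relay metric on locations. A cycle from $g$ to $s$ passes between successive centers either by a relay or through a record. In the second case it uses a backward arc of cost $b'$ and a forward arc of cost $\lambda'$, and the two centers are at distance at most $\sqrt{b'}+\sqrt{\lambda'}$. By Cauchy–Schwarz,

$$d(g,s)\le(\sqrt\lambda+\sqrt b)^2=\gamma+e. \tag{6}$$

Suppose $S\ne\emptyset$. Let $\pi(g)$ be a $d$-nearest member of $S$, and let $A_s=\pi^{-1}(s)$. If $A_s\neq\emptyset$, call a member $g_s$ nearest to $s$ *primary* and the other members *secondary*.

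Fix $s\in S$. To obtain a flow for $(S-s)\cup A_s$, apply all cycles from $A_s$ and all cycles to $s$. If one of the latter is from some $g\notin A_s$, feed it by relays from $\pi(g)$. By (6), this cycle then increases the cost by at most $e$. Let $U_s$ be the resulting cost bound. Call a cycle from $g$ *internal* if it is to $\pi(g)$, and *external* if it is to another member of $S$. Then

$$\sum_{s\in S}(U_s-C)\le C^*-C+\sum_{\text{external}}e. \tag{7}$$

To obtain a flow for $S-s+g_s$, omit the cycles from the secondary members of $A_s$. For each omitted internal cycle, send one unit by relays from $g_s$ to the location of $s$. This costs at most $\gamma+e$ by (6). The flow thus costs at most $U_s$, plus $\gamma$ for each omitted cycle, plus $\gamma+e$ for each omitted internal cycle.

Consider the attempt that removes $s$ and adds $g_s$, or adds nothing if $A_s=\emptyset$. Bound its outcome by Lemma 6, with $t=1/2$ and $A$ the set of secondary members of $A_s$. The attempt gains at most $1/N$. Summing over $s$ and using (7) gives
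$$wF+C-C^*\le1+\sum_{g\in S^*}\Phi_g.$$
Here, with sums taken over the cycles from $g$,
$$\Phi_g=wf(g)+\sum_{\text{external}}e$$
for primary $g$, and
$$\Phi_g=wf(g)\ln2+\frac12\sum\gamma+\frac12\sum_{\text{internal}}(\gamma+e)+\sum_{\text{external}}e$$
for secondary $g$.

The inequality $2\sqrt{\lambda b}\le ab+\lambda/a$, with $a=0.6$ and $a=0.2$, gives
$$e\le0.6\gamma+\tfrac{64}{15}\lambda,\qquad \gamma+e/2\le1.1\gamma+3.6\lambda.$$
So each cycle contributes at most $0.6\gamma^++\frac{64}{15}\lambda$ in the primary case, and at most $1.1\gamma^++\frac{64}{15}\lambda$ in the secondary case. By (5), and since $1.6<1.1+\ln2$,

$$wF+C-C^*\le1+(1.1+\ln2)wF^*+\tfrac{64}{15}C^*. \tag{8}$$

If $S=\emptyset$, (8) follows directly from (5).

Finally, apply Lemma 6 to $\mathrm{Greedy}_1(S)$, with $A=S^*$ and $t=1/w=2/5$. By (8), the output has value at most
$$F+F^*\ln w+\frac{C-C^*}{w}+C^*\le(1.1+\ln5)F^*+\tfrac{203}{75}C^*+1.$$
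Since $203/75<1.1+\ln5$, the result follows. ∎

**Proof (Theorem 2).** Normalized data satisfy $1\le\varepsilon\,\mathrm{OPT}$. By Lemma 1, Theorem 1 and Proposition 1, Algorithm 3 runs in polynomial time and has ratio $(1.1+\ln5)(1+O(\varepsilon))$. As $1.1+\ln5<2.7095$, a sufficiently small $\varepsilon$, depending only on $p$, gives 2.71. ∎

## APPENDIX B

### COMPUTING SLIGHTLY UNDERSIZED GROUPS

The construction uses a shifted dissection, as in [2], and a greedy selection of balls, as in [13].

**Proof (Lemma 2).** Write $k$ for $t$. It suffices to obtain a factor $1+O(\varepsilon)$. Let $G$ be an optimal $k$-partition with groups of fewer than $2k$ records and with centroids rounded to integer points. Its cost is at most $\mathrm{OPT}(k)+pn$.

Put $M=\lceil2/\varepsilon\rceil+1$ and $\beta=1/(40M)$. If $n<Mk$, enumerate the fewer than $M$ centers and solve transportation problems. Otherwise let $R(z)\ge1/2$ be the distance from $z$ to its $(Mk)$th nearest record. This function is 1-Lipschitz.

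*Anchors.* For an integer point $z\in[0,U]^p$, call the ball of radius $\beta R(z)$ about $z$ *crowded* if it contains at least $k/2$ records. Its component in the union of all crowded balls lies within $R(z)/2$ of $z$.

To see this, note that a crowded ball coming within $R(z)/2$ of $z$ has diameter at most $4\beta R(z)$. A larger component would contain points at distances $10\beta R(z)i$ from $z$, for $0\le i\le2M$. These would lie in disjoint crowded balls, giving more than $Mk$ records closer than $R(z)$ to $z$.

In each component, choose the center of one ball as the *anchor* of all its records. Every other record is its own anchor. A record $x$ with anchor $a$ satisfies $|x-a|\le R(a)/2\le R(x)$.

*Boxes.* Take nested grids with sides $2^{i+jL}$, for integers $j$. Here $i$ is uniform in $\{0,\dots,L-1\}$, and the grids have a common shift. The top box has polynomial size and contains all the data and all balls considered below. The shift is uniform modulo the side of its children.

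Call a ball of radius $\ell$ *well placed* if it lies in a box whose children have side at most $\rho\ell$. This fails with probability $O((1+\log(1/\rho))/L)$. We choose the constant $\rho$ small, and then $L$ large.

A box *holds* the records whose anchors it contains. It is *rich* if it holds at least $Mk$ records. In a rich box of side $\sigma$, every anchor $a$ has $R(a)\le3\sqrt p\,\sigma$. Otherwise all held records would be closer than $R(a)$ to $a$. Hence the held records lie within $1.5\sqrt p\,\sigma$ of the box and have $R=O(\sigma)$.

A rich box *owns* the records held by it but by none of its rich children. It owns at most $2^{pL}Mk$ records.

*The dynamic program.* Each rich box may open $O(2^{pL}M)$ integer centers, lying within $10\sqrt p\,\sigma$ of all records it holds. Each record $x$ is treated in one of three ways:

1. It is *assigned* to a center $c$ of a box holding it. The charge is $|x-c|^2$ if that box owns $x$. Otherwise it is $\max_y|y-c|^2$, over the records $y$ held by the child holding $x$.
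2. Its owner *attaches* it to a rich child, of side $\sigma'$, in whose subtree some center is open. The charge is $(\max_y|x-y|+10\sqrt p\,\sigma')^2$, over the records $y$ held by that child.
3. It is *left out*, at a charge of $50R(x)^2$.

Each center needs at least $(1-\kappa)k$ assigned records. The first two charges bound the true squared distances from above.

The least total charge is computable in polynomial time. The state of a rich box is the number of its records assigned at proper ancestors, together with a bit saying whether its subtree has a center. A transition enumerates the centers and the states of the boundedly many children, and solves a transportation problem. We try all of the polynomially many combinatorially distinct dissections.

*Bounding the charge.* For a group $\Gamma$ of $G$ with center $c$, put $s^2=\mathrm{cost}(\Gamma)/(\kappa k)$. Its *core* consists of the members within $\max(s,\beta R(c))$ of $c$. There are at least $(1-\kappa)k$ of them.

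If $s\le\beta R(c)$, the core lies in a crowded ball and so has a single owner. Open $c$ there and assign the core at its true cost. A box gets at most $2^{pL+1}M$ centers of this kind.

Otherwise consider the ball of radius $\ell=10s/\beta$ about $c$. Suppose it is well placed. Its box is then rich and holds the core. Open $c$ there, rounded to multiples of the children's side if that side exceeds 1, and merge coincident rounded centers. Assign the core to it. Distances increase by $O(\rho\ell)$, so by (1) the extra charge is $O(\varepsilon)\mathrm{cost}(\Gamma)$ for small $\rho$. If the ball is not well placed, leave out all of $\Gamma$.

Now let $x$ be a member outside the core of an opened group. Put $\lambda=|x-c|$, so that $R(x)\le2\lambda/\beta$. If $50R(x)^2\le\lambda^2$, leave $x$ out. Also leave it out if the ball of radius $10\lambda/\beta$ about $c$ is not well placed.

In the remaining case, the box of that ball is rich and holds both $x$ and the core. It owns $x$, because $R(x)>\lambda/8$ and $\rho$ is small. The group's center was opened in this box or in a descendant. So $x$ can be assigned or attached at a charge of $(\lambda+O(\rho\lambda/\beta))^2\le(1+\varepsilon)\lambda^2$.

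A record left out because a ball is not well placed is charged $O((s^2+|x-c|^2)/\beta^2)$. These amounts sum to $O(\mathrm{cost}(G)/(\kappa\beta^2))$ over all records. For large $L$, the expected total charge is therefore at most $(1+O(\varepsilon))\mathrm{cost}(G)$.

*Placing the records left out.* Scan these records by increasing $R$, and select $z$ if no previously selected record is within $3R(z)$ of it. The balls of radius $R(z)$ about the selected records are disjoint. Every left-out $x$ has a selected $z$ with $|x-z|\le3R(x)$ and $R(z)\le R(x)$. Give $x$ to that $z$, unless $x$ lies in a selected ball, in which case give it to that ball's center $z$.

In the latter case $R(z)\le1.5R(x)$, since otherwise $z$ would not have been selected. So in both cases $|x-z|\le3R(x)$ and $R(z)\le1.5R(x)$.

If $z$ receives at least $k$ records, they form a group centered at $z$. Otherwise its ball contains more than $(M-1)k$ records that were not left out. Send the records of $z$ to the center of the cheapest of these, whose cost we denote by $y_z$. Each record $x$ sent there costs at most $2(4.5R(x))^2+2y_z$.

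The first term is covered by the charge $50R(x)^2$. As the balls are disjoint, the second terms sum to at most $2/(M-1)\le\varepsilon$ times the total charge. ∎
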